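# A NONCONVEXITY THRESHOLD OF SHARP ORDER FOR A MODIFIED ARMIJO STEP-LENGTH ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Armijo algorithm with forcing functions in $\mathbb R^n$, $n\ge2$. The forcing functions lie between two linear functions, and the directions have norm at most $M$ and satisfy a uniform descent condition. Suppose that, near one accumulation point, the objective $\varphi$ violates the gradient inequality of convexity by at most $\eta\|\nabla\varphi(x)\|\,\|y-x\|$. We prove that the whole sequence has finite length and converges if $\eta$ is at most a constant times $M^{-2^{n-2}}$. Smooth counterexamples show that this order is exact as $M\to\infty$, with $n$ and the other parameters fixed. For $C^2$ objectives it follows that positive definiteness of the Hessian can be replaced by the bound $H(x)\succeq-\kappa\|\nabla\varphi(x)\|I$ near an accumulation point. For large $M$, the linear dependence on the gradient in this bound cannot be relaxed. No Łojasiewicz-type inequality is required.

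**Keywords:** Nonlinear programming, forcing function, step-length algorithm, nonconvex function, finite length.

## 1. INTRODUCTION

Let $D\subset\mathbb R^n$, $n\ge 2$, be open and let $\varphi:D\to\mathbb R$ be continuously differentiable. For the problem

$$\min\{\varphi(x)\mid x\in D\} \tag{1}$$

we study the iteration

$$x_{k+1}=x_k-\alpha_ks_k,\qquad k=0,1,\dots, \tag{2}$$

with the modification of Armijo's rule [2] proposed by Djuranović-Miličić [10]. It rests on the following notion.

**Definition 1.** (See [11], [15].) A function $\sigma:[0,\infty)\to[0,\infty)$ is a *forcing function* if it is positive on $(0,\infty)$ and $\sigma(t_k)\to0$ is possible only when $t_k\to0$.

Write $g_k=\nabla\varphi(x_k)$, and fix $q>1$ and forcing functions $\sigma_k$. If $g_k=0$, then $\alpha_k=0$. Otherwise $\alpha_k$ is the first of the numbers $\alpha=1,q^{-1},q^{-2},\dots$ for which

$$x_k-\alpha s_k\in D,\qquad \varphi(x_k)-\varphi(x_k-\alpha s_k)\ge\alpha\,\sigma_k(\|g_k\|). \tag{3}$$

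Throughout the paper we assume that, for all $k$ and all $t\ge0$,

$$\delta_1t\le\sigma_k(t)\le\delta_2t,\qquad \langle g_k,s_k\rangle\ge\beta\|g_k\|,\qquad \|s_k\|\le M, \tag{4}$$

where $0<\delta_1\le\delta_2<\beta\le1$ and $M\ge\beta$. The search (3) terminates because $\beta>\delta_2$. A sequence satisfying (2)–(4) will be called a *run*.

Theorem 1 of [10] states that accumulation points in $D$ are stationary. It needs the conditions on $s_k$ only along a subsequence. Theorem 2 of [10] gives convergence of the whole sequence, at an R-linear rate, when the Hessian $H(x)$ is uniformly positive definite.

Later work on convergence of the whole sequence follows three main lines.

- Absil, Mahony and Andrews [1], and Attouch, Bolte and Svaiter [3], obtain finite length from inequalities of Kurdyka–Łojasiewicz type. These can fail even for smooth convex functions [4], [5].
- Arguments of Fejér type apply to convex or quasiconvex functions. They use gradient directions [7], [12], or metrics whose variations are summable [6].
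- Bounded self-contracted curves, among them the bounded gradient curves of quasiconvex functions, have finite length [13], [8], [16]. The work closest in spirit to ours is that of Daniilidis, Deville and Durand-Cartagena [9]. They prove finite length under a small metric relaxation of self-contractedness, and construct curves of infinite length under a weaker cone condition. Their cone is centred on the tangent of the curve, whereas (4) allows motion almost orthogonal to the gradient.

We ask how much nonconvexity a run tolerates, and we measure it as follows.

**Definition 2.** Let $x\in U\subset D$ and $\eta\ge0$. The function $\varphi$ has *defect at most $\eta$ at $x$ on $U$* if

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle-\eta\,\|\nabla\varphi(x)\|\,\|y-x\|\quad\text{for all }y\in U. \tag{5}$$

Convexity corresponds to $\eta=0$. Without the factor $\|\nabla\varphi(x)\|$, (5) would be the inequality of approximate convexity [14], which every $C^1$ function satisfies locally for each $\eta>0$.

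**Definition 3.** (See [3], [4].) Let $\chi:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\chi(0)=0$ and a positive continuous derivative on $(0,\infty)$. Given $\bar x$, a point $x$ with $\varphi(x)>\varphi(\bar x)$ satisfies the *Kurdyka–Łojasiewicz inequality* if

$$\chi'\big(\varphi(x)-\varphi(\bar x)\big)\,\|\nabla\varphi(x)\|\ge1. \tag{6}$$

Theorem 1 below shows that a run has finite length if the defect near one accumulation point is at most $c_n(\delta_1/M)^{2^{n-2}}$, where $c_n>0$ depends only on $n$. Points satisfying (6) are exempt from this requirement. Theorem 2 deduces convergence, for every $M$, when $\varphi$ is $C^2$ and

$$\langle v,H(x)v\rangle\ge-\kappa\,\|\nabla\varphi(x)\|\,\|v\|^2\quad\text{for all }v\in\mathbb R^n \tag{7}$$

holds near an accumulation point with some $\kappa\ge0$. Theorem 3 shows, for large $M$, that neither the exponent $2^{n-2}$ nor the linear dependence on the gradient in (7) can be improved.

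## 2. CONVERGENCE OF THE MODIFIED ARMIJO ALGORITHM

We begin with three lemmas on arbitrary points $x_0,\dots,x_N\in\mathbb R^n$. Put

$$\ell_k=\|x_{k+1}-x_k\|,\qquad L=\sum_{k<N}\ell_k,\qquad \Delta=\operatorname{diam}\{x_0,\dots,x_N\}.$$

Let $m=n-1$ and write $x_k=(t_k,y_k)\in\mathbb R\times\mathbb R^m$. Coordinates are denoted by superscripts in parentheses and the coordinate vectors by $e_i$. Also, $a^+=\max\{a,0\}$.

Fix $\varepsilon>0$. For $w\in\mathbb R^m$ let $\Phi_k(w)=t_k+\langle w,y_k\rangle$, and for $k<N$ define the concave function

$$f_k(w)=\min_{k<j\le N}\big\{\Phi_j(w)-\Phi_k(w)+\varepsilon\|y_j-y_k\|_\infty\big\}.$$

For a nonempty compact subset $F$ of the cube $Q=[-1,1]^m$ put

$$R(F)=\sum_{k<N}\max_{w\in F}f_k^+(w).$$

Given $I\subset\{1,\dots,m\}$, an *$I$-slice* is a subset of $Q$ obtained by fixing the coordinates outside $I$.

**Lemma 1.** If $I\neq\emptyset$, $F$ is an $I$-slice and $0<\rho\le1$, then

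$$R(F)\le2(m\rho+\varepsilon)L+\frac2\rho\sum_{i\in I}\int_{-1}^1R\big(F\cap\{w^{(i)}=s\}\big)\,ds. \tag{8}$$

**Proof:** Let $h_k=\max_Ff_k^+$. When $h_k>0$, choose a maximizer $w_k\in F$ and put

$$B_k=\{w\in F:\|w-w_k\|_\infty\le\rho\},\qquad S_k=\{w\in F:\|w-w_k\|_\infty=\rho\}.$$

The set $S_k$ is nonempty because $\rho\le1$. Call such an index *narrow* if $f_k<0$ on $S_k$, and *wide* otherwise.

a) Let $k$ be wide, and take $w'\in S_k$ with $f_k(w')\ge0$. By concavity,

$$f_k\big(w_k+\lambda(w'-w_k)\big)\ge(1-\lambda)h_k,\qquad0\le\lambda\le1.$$

Along this segment some coordinate $i\in I$ sweeps an interval of length $\rho$. For this $i$,

$$\int_{-1}^1\max_{F\cap\{w^{(i)}=s\}}f_k^+\,ds\ge\frac{\rho h_k}2.$$

So the wide indices contribute at most the last term of (8).

b) Put $\tau=m\rho+\varepsilon$. Define the convex functions $p_l=(-f_l)^+$ for $l<N$, and $p_N=0$. Equivalently,

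$$-p_l(w)=\min_{l\le j\le N}\big\{\Phi_j(w)-\Phi_l(w)+\varepsilon\|y_j-y_l\|_\infty\big\}.$$

The minima defining $f_l$ and $-p_{l+1}$ are taken over the same indices. Hence the triangle inequality gives

$$\big|p_{l+1}(w)+f_l(w)-\big(\Phi_{l+1}(w)-\Phi_l(w)\big)\big|\le\varepsilon\ell_l.$$

Fix a narrow index $k$ and write $B=B_k$, $S=S_k$. On $B$, the function $\Phi_{l+1}-\Phi_l$ differs from its value $a_l$ at $w_k$ by at most $m\rho\ell_l$. Therefore

$$|p_{l+1}(w)+f_l(w)-a_l|\le\tau\ell_l\quad\text{for }w\in B. \tag{9}$$

Let $\psi_l=\min_Sp_l-\min_Bp_l\ge0$. Then $\psi_k>0$ and $\psi_N=0$. Let $k'$ be the first index after $k$ with $\psi_{k'}=0$. We claim that, for $k\le l<k'$,

$$\min_S(-f_l)=\min_Sp_l,\qquad \min_B(-f_l)=\min_Bp_l-h_l. \tag{10}$$

The first equality holds because $\psi_l>0$ forces $p_l>0$ on $S$. If $h_l=0$, then $p_l=-f_l$ on $F$, which gives the second.

Suppose $h_l>0$, so that $p_l(w_l)=0$. If $w_l\notin B$, the segment from $w_l$ to a minimizer of $p_l$ on $B$ meets $S$. At the meeting point, convexity gives $p_l\le\min_Bp_l$, contrary to $\psi_l>0$. Thus $w_l\in B$, and both sides of the second equality are $-h_l$.

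From (9) and (10),

$$\psi_{l+1}\ge\psi_l+h_l-2\tau\ell_l,\qquad k\le l<k'.$$

Summation yields $\sum_{k\le l<k'}h_l\le2\tau\sum_{k\le l<k'}\ell_l$.

Apply this to the first narrow index $k$, then to the first narrow index not smaller than $k'$, and so on. The resulting intervals are disjoint and cover all narrow indices. So the narrow indices contribute at most $2\tau L$. ∎

**Lemma 2.** If $0<\varepsilon\le1/(8m^2)$, then

$$R(Q)\le C\,\varepsilon^{2^{1-m}}\big(L+\varepsilon^{-2}\Delta\big),$$

where $C$ depends only on $n$.

**Proof:** Let $R_I$ be the mean of $R(F)$ over all $I$-slices, with the fixed coordinates independent and uniform on $[-1,1]$. Put $r_j=\max_{|I|=j}R_I$. These numbers are finite, and $r_m=R(Q)$. Averaging (8) gives

$$r_j\le2(m\rho+\varepsilon)L+\frac{4m}\rho\,r_{j-1},\qquad1\le j\le m,\quad0<\rho\le1. \tag{11}$$

We next bound $r_0$ in terms of $r_1$. By the definition of the maximum norm,

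$$f_k^0(w):=\min_{j>k}\Phi_j(w)-\Phi_k(w)=\min_{i,\pm}f_k(w\pm\varepsilon e_i).$$

Since $(f_k^0)^+=\min_{j>k}\Phi_j-\min_{j\ge k}\Phi_j$, the sum over $k$ telescopes:

$$\sum_{k<N}(f_k^0)^+(w)=\Phi_N(w)-\min_j\Phi_j(w)\le\sqrt n\,\Delta,\qquad w\in Q.$$

(This use of support functions is the idea of the mean-width argument of Manselli and Pucci [13].)

Let $\tilde f_k$ equal $f_k^+$ on $Q$ and $0$ elsewhere. Then $\min_{i,\pm}\tilde f_k(w\pm\varepsilon e_i)\le(f_k^0)^+(w)$, and hence

$$\tilde f_k(w)\le(f_k^0)^+(w)+\sum_{i,\pm}\big(\tilde f_k(w)-\tilde f_k(w\pm\varepsilon e_i)\big)^+. \tag{12}$$

On a line parallel to $e_i$, each set $\{\tilde f_k>s\}$ with $s>0$ is an interval. The part of an interval not covered by its translate by $\pm\varepsilon$ has length at most $\varepsilon$. Integration over $s$ shows that the integral of $(\tilde f_k(w)-\tilde f_k(w\pm\varepsilon e_i))^+$ along the line is at most $\varepsilon$ times the maximum of $\tilde f_k$ on it. Averaging (12) over $Q$ and summing over $k$, we obtain

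$$r_0\le\sqrt n\,\Delta+m\varepsilon r_1. \tag{13}$$

Put $\Lambda=L+\varepsilon^{-2}\Delta$. Insert (13) into (11) with $j=1$ and $\rho=8m^2\varepsilon$:

$$r_1\le18m^3\varepsilon L+\frac{\sqrt n\,\Delta}{2m\varepsilon}+\frac{r_1}2.$$

Thus $r_1\le36m^3\varepsilon\Lambda$.

For $j\ge2$ take $\rho=\varepsilon^{2^{1-j}}\ge\varepsilon$. If $r_{j-1}\le C'\rho^2\Lambda$, then (11) gives $r_j\le4m(1+C')\rho\Lambda$. Induction up to $j=m$ completes the proof. ∎

**Lemma 3.** There is a constant $C_n\ge1$, depending only on $n$, with the following property. Let $0<\eta\le1$ and $d_0,\dots,d_{N-1}\ge0$. Suppose that for each $k$ with $d_k>0$ there is a unit vector $u_k$ such that

$$\langle u_k,x_j-x_k\rangle+\eta\|x_j-x_k\|\ge d_k\quad\text{for }k<j\le N. \tag{14}$$

Then

$$\sum_{k<N}d_k\le C_n\,\eta^{2^{2-n}}\big(L+\eta^{-2}\Delta\big). \tag{15}$$

**Proof:** Put $\varepsilon=4m\sqrt n\,\eta$. If $\varepsilon>1/(8m^2)$, then $\eta$ is bounded below in terms of $n$, and (15) follows from $d_k\le2\ell_k$. So assume $\varepsilon\le1/(8m^2)$. In particular, $\sqrt n\,\eta\le1/2$.

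Divide the indices with $d_k>0$ into $2n$ classes, according to the position and sign of a coordinate of $u_k$ of largest modulus. Consider one class. After a signed permutation of the coordinates, its vectors have the form $u_k=u_k^{(1)}(1,w_k)$, with $w_k\in Q$ and $n^{-1/2}\le u_k^{(1)}\le1$.

For $j>k$ write $x_j-x_k=(t,y)$ and $a=t+\langle w_k,y\rangle$. Then $\|x_j-x_k\|\le|a|+2m\|y\|_\infty$. Dividing (14) by $u_k^{(1)}$, we get

$$a+\tfrac12|a|+\tfrac12\varepsilon\|y\|_\infty\ge d_k.$$

For either sign of $a$, this implies $a+\varepsilon\|y\|_\infty\ge d_k/2$. Hence $f_k(w_k)\ge d_k/2$, and the class contributes at most $2R(Q)$. Lemma 2 now gives (15). ∎

We return to the algorithm.

**Theorem 1.** Let $\{x_k\}$ be a run with an accumulation point $\bar x\in D$, and put

$$\eta_*=\Big(\frac{\delta_1}{10\,C_nM}\Big)^{2^{n-2}}.$$

Suppose there are a closed ball $U\subset D$, with centre $\bar x$ and radius $r>0$, and a function $\chi$ as in Definition 3, such that every $x\in U$ with $\varphi(x)>\varphi(\bar x)$ satisfies at least one of the following conditions:

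(i) $\varphi$ has defect at most $\eta_*$ at $x$ on $U$;

(ii) inequality (6) holds at $x$.

Then $\sum_k\|x_{k+1}-x_k\|<\infty$, the whole sequence converges to $\bar x$, and $\nabla\varphi(\bar x)=0$.

**Proof:** If some $g_k=0$, the run is constant from then on and the claims are clear. Assume that all $g_k\ne0$. Put

$$c=\delta_1/M,\qquad\ell_k=\|x_{k+1}-x_k\|,\qquad v_k=\varphi(x_k)-\varphi(\bar x).$$

By (3) and (4),

$$v_k-v_{k+1}\ge\delta_1\alpha_k\|g_k\|\ge c\,\|g_k\|\,\ell_k. \tag{16}$$

So $v_k$ decreases strictly, and its limit is $0$.

If $x_k\in U$ satisfies (ii), the usual argument (see [1], [3]) gives

$$c\ell_k\le\chi'(v_k)(v_k-v_{k+1})\le\chi(v_k)-\chi(v_{k+1}).$$

All such steps together have length at most $E=\chi(v_0)/c$.

If $x_k\in U$ satisfies (i), put $u_k=-g_k/\|g_k\|$. By (5) and (16),

$$\langle u_k,y-x_k\rangle+\eta_*\|y-x_k\|\ge c\ell_k\quad\text{whenever }y\in U,\ \varphi(y)\le\varphi(x_{k+1}). \tag{17}$$

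Let $J$ be a finite set of indices with $x_k\in U$ for $k\in J$, and let $\Sigma_J=\sum_{k\in J}\ell_k$. List the points $x_k$, $k\in J$, in their order and append $\bar x$. Denote the length of this polygonal line by $L_J$. By (17), Lemma 3 applies to the list, with $d_k=c\ell_k$ at the points satisfying (i) and $d_k=0$ at the others. It gives

$$c(\Sigma_J-E)\le\frac c{10}\big(L_J+2r\eta_*^{-2}\big).$$

Consequently,

$$L_J\le5\Sigma_J+2r\quad\Longrightarrow\quad\Sigma_J\le2E+r\eta_*^{-2}. \tag{18}$$

a) *The run eventually stays in $U$.* Suppose it does not. Since $\bar x$ is an accumulation point, there are then infinitely many disjoint blocks of consecutive indices, each starting within distance $r/2$ of $\bar x$ and ending at the last index before the next exit from $U$. The sum of $\ell_k$ over a block includes the exiting step, so it is at least $r/2$.

Let $J$ be the union of $T$ blocks. Then $\Sigma_J\ge Tr/2$ and $L_J\le\Sigma_J+2rT\le5\Sigma_J$. For large $T$ this contradicts (18).

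b) *The length is finite.* Let $x_k\in U$ for $k\ge k_0$, and take $J=\{k_0,\dots,N\}$. Then $L_J\le\Sigma_J+r$, so (18) bounds $\Sigma_J$ independently of $N$. Hence $\sum\ell_k<\infty$ and $x_k\to\bar x$.

c) *The limit is stationary.* This is the argument of [10]. By (4), $\|s_k\|\ge\beta$, so $\alpha_k\le\ell_k/\beta\to0$. For large $k$, the trial step $q\alpha_k$ was therefore rejected although its segment lies in $U$. The mean value theorem gives a point $\zeta_k$ on that segment with $\langle\nabla\varphi(\zeta_k),s_k\rangle<\delta_2\|g_k\|$. Thus

$$(\beta-\delta_2)\|g_k\|\le M\|\nabla\varphi(\zeta_k)-g_k\|,\qquad\|\zeta_k-x_k\|\le qM\alpha_k. \tag{19}$$

By continuity of the gradient, $g_k\to0$. ∎

The proof of finite length used the algorithm only through $v_k-v_{k+1}\ge c\|g_k\|\ell_k$, the descent condition of [1], and the fact that a run stops at a stationary point. It therefore also covers the classical Armijo rule with constant $\gamma$ and directions whose angle with the gradient has cosine at least $\vartheta>0$. In that case $\gamma\vartheta$ replaces $\delta_1/M$.

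We now turn to condition (7). Integration along a segment does not give (5) directly, because the gradient on the segment may be much larger than $\nabla\varphi(x)$. We integrate along a slightly bent curve instead.

**Lemma 4.** Let $\varphi$ be $C^2$ and satisfy (7) on a neighbourhood of the closed ball with centre $\bar x$ and radius $2r$, where $\kappa r\le1/4$. Let $U$ be the concentric closed ball of radius $r$. Then $\varphi$ has defect at most $4\kappa r$ on $U$ at every point of $U$.

**Proof:** Let $x,y\in U$ and $h=\|y-x\|$, so that $\kappa h\le1/2$. For $\lambda>0$ put

$$V(z)=\frac{\nabla\varphi(z)}{\max\{\|\nabla\varphi(z)\|,\lambda\}}.$$

The field $V$ is continuous, $\|V\|\le1$, and $\langle\nabla\varphi,V\rangle\ge\|\nabla\varphi\|-\lambda$.

To each continuous curve $\xi$ on $[0,1]$ with values in the ball of radius $2r$, assign the solution of

$$\gamma''=4\kappa h^2\,V(\xi),\qquad\gamma(0)=x,\quad\gamma(1)=y.$$

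Since $\|\gamma''\|\le4\kappa h^2$, we have

$$\|\gamma(t)-x-t(y-x)\|\le\frac{\kappa h^2}2\le\frac r2,\qquad\|\gamma'(t)-(y-x)\|\le2\kappa h^2\le h.$$

So $\xi\mapsto\gamma$ is a continuous map of a closed convex set of curves into an equi-Lipschitz subset of itself. By Schauder's theorem it has a fixed point $\gamma$. As $\|\gamma'\|\le2h$, condition (7) gives

$$(\varphi\circ\gamma)''=\langle\gamma',H(\gamma)\gamma'\rangle+4\kappa h^2\langle\nabla\varphi(\gamma),V(\gamma)\rangle\ge-4\kappa h^2\lambda.$$

By Taylor's formula and the bound on $\gamma'(0)-(y-x)$,

$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle-2\kappa h^2\|\nabla\varphi(x)\|-2\kappa h^2\lambda.$$

Let $\lambda\to0$ and use $h\le2r$. ∎

**Theorem 2.** Let $\{x_k\}$ be a run with an accumulation point $\bar x\in D$. Suppose that, near $\bar x$, $\varphi$ is $C^2$ and satisfies (7) for some $\kappa\ge0$. Then the run has finite length and converges to $\bar x$, which is a local minimizer. Moreover,

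$$\sum_k\|g_k\|<\infty,\qquad\varphi(x_k)-\varphi(\bar x)=o(1/k).$$

If in addition $\|\nabla\varphi(x)\|^2\ge\mu(\varphi(x)-\varphi(\bar x))$ near $\bar x$ for some $\mu>0$, the convergence is at least R-linear. This is the case when $H(\bar x)$ is positive definite.

**Proof:** Apply Lemma 4 with $r$ so small that $4\kappa r\le\eta_*$. Theorem 1 gives finite length, $x_k\to\bar x$ and $\nabla\varphi(\bar x)=0$. Inequality (5) at $x=\bar x$ then shows that $\bar x$ minimizes $\varphi$ on $U$.

The rates follow by standard arguments. We may assume that all $g_k\ne0$. The gradient is Lipschitz on $U$, so (19) gives $\alpha_k\ge b\|g_k\|$ for some $b>0$ and all large $k$. Since $\alpha_k\le\ell_k/\beta$, the norms $\|g_k\|$ are summable.

For large $k$, (16) gives $v_k-v_{k+1}\ge b\delta_1\|g_k\|^2$, and (5) with $y=\bar x$ gives $v_k\le2\|g_k\|\,\|x_k-\bar x\|$. Hence

$$\frac1{v_{k+1}}-\frac1{v_k}\ge\frac{v_k-v_{k+1}}{v_k^2}\ge\frac{b\delta_1}{4\|x_k-\bar x\|^2}\to\infty,$$

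and therefore $kv_k\to0$.

Under the additional assumption, $v_{k+1}\le(1-b\delta_1\mu)v_k$ for large $k$. By (16), $\ell_k\le\sqrt{v_k}/(c\sqrt\mu)$ for such $k$. Thus $\|x_k-\bar x\|\le\sum_{j\ge k}\ell_j$ tends to zero geometrically. ∎

Condition (7) holds locally in the following two nonconvex situations.

- Let $\varphi=f\circ F$, where $f$ is convex and $C^2$, and $F$ is $C^2$ with surjective derivative. Then $H\succeq\sum_i(\partial_if\circ F)\,\nabla^2F^{(i)}$, and $\|\nabla f\circ F\|$ is locally bounded by a multiple of $\|\nabla\varphi\|$.
- Let $\varphi$ be $C^2$ and geodesically convex for some smooth Riemannian metric, which the algorithm need not know. Then $H\succeq\sum_l(\partial_l\varphi)\,\Gamma^l$, where the matrices $\Gamma^l$ of Christoffel symbols are locally bounded.

The first class contains the functions of [4] and [5] without the Kurdyka–Łojasiewicz property, composed with arbitrary $C^2$ diffeomorphisms. These compositions also lack that property.

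## 3. EXAMPLES OF NONCONVERGENCE

We first build finite sequences that are long in the second coordinate and bounded in all the others. Each added dimension squares the second coordinate of the supporting vectors.

**Lemma 5.** Let $n\ge2$ and $p\ge2$ be integers. There is $W=W(n,p)\ge1$ such that, for arbitrarily large $T$, there exist points $x_0,\dots,x_N$ and vectors $a_0,\dots,a_{N-1}$ in $\mathbb R^n$ with the following properties:

(A) $\langle a_k,x_j-x_l\rangle\ge1$ for $l\in\{k,k+1\}$ and $l<j\le N$;

(B) $a_k^{(1)}=1$, $a_k^{(2)}=p^{-2^{n-2}}$, and the other coordinates of $a_k$ have modulus at most $2$;

(C) $\|x_{k+1}-x_k\|\le4^np$;

(D) $x_k^{(2)}$ increases from $0$ to $T$, and the other coordinates of $x_k$ have modulus at most $W$.

**Proof:** For $n=2$ take $x_k=(0,pk)$ and $a_k=(1,1/p)$, with $N$ arbitrary.

To pass from $n$ to $n+1$, start from data in $\mathbb R^n$ with parameter $p^2$. Let $X(s)$, $0\le s\le N$, be the piecewise affine curve with $X(k)=x_k$. By (A), the function $\langle a_k,X(\cdot)\rangle$ has slope at least $1$ on $[k,k+2]\cap[0,N]$. From $k+2$ on, it exceeds its value at $k+1$ by at least $1$. Hence

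$$\langle a_k,X(s')-X(s)\rangle\ge\min\{s'-s,1\}\quad\text{for }k\le s\le k+1,\ s\le s'\le N. \tag{20}$$

For $0\le i\le2pN$ write $i=pr_i+\nu_i$ with integers $r_i$ and $0\le\nu_i<p$. Put $z_i=\nu_i$ if $r_i$ is even, and $z_i=p-1-\nu_i$ if $r_i$ is odd. Thus $z_i$ sweeps $\{0,\dots,p-1\}$ back and forth, repeating its value at each turn. Define

$$x_i'=\Big(4X\Big(\frac i{2p}\Big)+\Big(z_i^2-\frac{2\nu_i}p\Big)e_1,\ pz_i\Big),$$

and, for $i<2pN$,

$$a_i'=\Big(a_{\lfloor i/(2p)\rfloor},\ -\frac{2z_i}p\Big).$$

Property (B) holds because $(p^2)^{-2^{n-2}}=p^{-2^{n-1}}$. Property (D) holds with $4T$ in place of $T$ and with $W(n+1,p)=4W(n,p^2)+p^2+2$. For (C),

$$\|x_{i+1}'-x_i'\|\le\frac{4\cdot4^np^2}{2p}+2p+2+p\le4^{n+1}p.$$

To prove (A), let $l\in\{i,i+1\}$ and $j>l$. By (20),

$$\begin{aligned}\langle a_i',x_j'-x_l'\rangle&\ge\min\Big\{\frac{2(j-l)}p,4\Big\}-\frac{2(\nu_j-\nu_l)}p+(z_j-z_i)^2-(z_l-z_i)^2\\&\ge2\min\{r_j-r_l,1\}+(z_j-z_i)^2-(z_l-z_i)^2.\end{aligned}$$

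If $r_j>r_l$, the last expression is at least $1$, since $|z_l-z_i|\le1$. If $r_j=r_l$ and $z_l=z_i$, it equals $(j-l)^2\ge1$. In the remaining case $l=i+1$ and $r_i=r_l=r_j$, and it equals $(j-i)^2-1\ge3$. ∎

**Theorem 3.** Let $n\ge2$, $q>1$, $0<\delta_1\le\delta_2<\beta\le1$ and $\sigma_k(t)=\delta_1t$. Put $K=32\sqrt n\,4^nq^{3/2}$ and let $M\ge K$. Let $\omega$ be any forcing function with $\omega(t)/t\to\infty$ as $t\downarrow0$. Then there exist a nonnegative $\varphi\in C^\infty(\mathbb R^n)$ and a run for $\varphi$ such that:

(i) $\varphi$ has defect at most $(K/M)^{2^{n-2}}$ on $\mathbb R^n$ at every point;

(ii) $H(x)\succeq-\omega(\|\nabla\varphi(x)\|)\,I$ for all $x$;

(iii) the run is bounded, and its accumulation points form a segment of length $1$.

**Proof:** Put $p=\lfloor4M/K\rfloor$ and $\varepsilon=p^{-2^{n-2}}$. Then $p\ge2M/K\ge2$, so

$$2\varepsilon\le(K/M)^{2^{n-2}}\le1.$$

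a) *The points.* For $l=0,1,\dots$ take a sequence from Lemma 5, called block $l$, with $T=T_l$. Choose $T_0\ge G:=8nW$ and $T_{l+1}\ge2T_l$. Transform block $l$ as follows.

1. Multiply its points by $\lambda_l=1/T_l$.
2. If $l$ is odd, replace $x^{(2)}$ by $1-x^{(2)}$ and $a^{(2)}$ by $-a^{(2)}$.
3. Translate its points by $G(\lambda_0+\dots+\lambda_{l-1})e_1$.

Concatenate the blocks into one sequence $\{x_k\}$. For a point of block $l$ other than the last, keep its vector $a_k$ and put $d_k=\lambda_l$. For the last point put $a_k=e_1$ and $d_k=G\lambda_l/2$. In all cases $0<d_k\le1$ and $1\le\|a_k\|\le2\sqrt n$. We claim that

$$\langle a_k,x_j-x_k\rangle+\varepsilon\big|x_j^{(2)}-x_k^{(2)}\big|\ge d_k\quad\text{for all }j>k, \tag{21}$$

$$\langle a_k,x_{k+1}-x_k\rangle\ge d_k,\qquad\|x_{k+1}-x_k\|\le4^np\,d_k. \tag{22}$$

Within a block these follow from (A) and (C). If $x_k$ lies in block $l$ and $x_j$ in a later block, then (B) and (D) show that the left side of (21) is at least

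$$(G-4nW)\lambda_l=G\lambda_l/2\ge d_k.$$

A step from one block to the next leaves the second coordinate unchanged and has length at most $(G+2nW)\lambda_l\le4d_k$. So (22) holds for such steps too.

Along the sequence, the first coordinate converges and the coordinates after the second tend to $0$. The second coordinate sweeps $[0,1]$ infinitely often, with steps tending to $0$. Hence the sequence has property (iii).

b) *The function.* Let $\alpha_k$ be the largest integer power of $q$ with $4\sqrt q\,\|a_k\|\alpha_k\le d_k$. Then $\alpha_k<1$. Put

$$s_k=\frac{x_k-x_{k+1}}{\alpha_k},\qquad\mu_k=4\sqrt q\,\delta_1\|a_k\|\alpha_k\le d_k.$$

By (22) and the maximality of $\alpha_k$, we have $\|s_k\|\le4^np\cdot4q^{3/2}\|a_k\|\le Kp/4\le M$. Define

$$b_k(x)=1-\frac2{\mu_k}\Big\{\langle a_k,x-x_k\rangle+\varepsilon\Big(\sqrt{\big(x^{(2)}-x_k^{(2)}\big)^2+\mu_k^2}-\mu_k\Big)\Big\}.$$

Then $b_k(x_k)=1$ and $\nabla b_k(x_k)=-2a_k/\mu_k$. At $x=x_j$ with $j>k$, (21) shows that the expression in braces is at least $d_k-\varepsilon\mu_k\ge\mu_k/2$. Hence $b_k(x_j)\le0$.

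By mollifying $(2t-1)^+$, choose a convex $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$, $\theta(1)=1$, $\theta'(1)=2$ and $0\le\theta'\le2$. We take

$$\varphi=\sum_{k\ge0}A_k\varphi_k,\qquad\varphi_k=\theta\circ b_k,$$

with weights $A_k>0$ chosen so that, for every $k$,

$$\begin{gathered}\varphi(x_k)-\varphi(x_{k+1})>\delta_1\alpha_k\|\nabla\varphi(x_k)\|,\\ \varphi(x_k)<q\,\delta_1\alpha_k\|\nabla\varphi(x_k)\|,\qquad\langle\nabla\varphi(x_k),s_k\rangle>\|\nabla\varphi(x_k)\|.\end{gathered} \tag{23}$$

The single term $A_k\varphi_k$ satisfies (23). Indeed,

$$\varphi_k(x_k)=1,\qquad\varphi_k(x_{k+1})=0,\qquad\delta_1\alpha_k\|\nabla\varphi_k(x_k)\|=q^{-1/2},$$

and by (22),

$$\frac{\langle\nabla\varphi_k(x_k),s_k\rangle}{\|\nabla\varphi_k(x_k)\|}\ge\frac{d_k}{\|a_k\|\alpha_k}\ge4\sqrt q>1.$$

The terms with smaller index vanish at $x_k$ and $x_{k+1}$, together with their gradients. Since the inequalities are strict, (23) holds as soon as $\sum_{j>k}A_j\varphi_j$ has $C^1$ norm at most some $\tau_k>0$ on a fixed ball containing the sequence. The number $\tau_k$ can be fixed once $A_k$ is chosen.

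Choose $A_0,A_1,\dots$ successively, each so small that:

1. the $C^1$ norm of $A_j\varphi_j$ on that ball is at most $2^{-j}\tau_k$ for every $k<j$;
2. the $C^j$ norm of $A_j\varphi_j$ on $\{\|x\|\le j\}$ is at most $2^{-j}$;
3. $\mu_j^{-1}\min\{t,4A_j/\mu_j\}\le2^{-j-1}\omega(t)$ for all $t\ge0$.

The third requirement can be met. Since $\omega(t)/t\to\infty$, it holds on some interval $[0,t_j]$, $t_j>0$, whatever $A_j$ is. On $[t_j,\infty)$ the forcing function $\omega$ has a positive infimum, so it holds there for small $A_j$.

The second requirement makes $\varphi$ a $C^\infty$ function, and the first gives (23). By (23), the directions satisfy (4) and the step $\alpha_k$ passes the test (3). Every trial step $\alpha\ge q\alpha_k$ fails the test, because $\varphi\ge0$ and $\varphi(x_k)<\delta_1\alpha\|g_k\|$. Therefore $\{x_k\}$ is a run.

c) *The defect and the Hessian.* Put $\gamma_k(x)=2A_k\theta'(b_k(x))/\mu_k\ge0$. Since $\partial_1b_k=-2/\mu_k$,

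$$\sum_k\gamma_k(x)=-\partial_1\varphi(x)\le\|\nabla\varphi(x)\|. \tag{24}$$

The square root in $b_k$ is $1$-Lipschitz, so

$$b_k(y)-b_k(x)\ge\langle\nabla b_k(x),y-x\rangle-\frac{4\varepsilon}{\mu_k}\|y-x\|.$$

As $\theta$ is convex and nondecreasing,

$$A_k\varphi_k(y)\ge A_k\varphi_k(x)+\langle A_k\nabla\varphi_k(x),y-x\rangle-2\varepsilon\gamma_k(x)\|y-x\|.$$

Summing over $k$ and using (24), we obtain (5) with $\eta=2\varepsilon$. This proves (i).

Finally, $\nabla^2b_k\succeq-2\varepsilon\mu_k^{-2}I$ and $\theta''\ge0$. Hence

$$H(x)\succeq-\sum_k\frac{\gamma_k(x)}{\mu_k}\,I.$$

By (24) and $\theta'\le2$, we have $\gamma_k(x)\le\min\{\|\nabla\varphi(x)\|,4A_k/\mu_k\}$. The third requirement on the weights now gives (ii). ∎

## 4. CONCLUSION

Fix $n\ge2$, $q$, $\delta_1$, $\delta_2$ and $\beta$. Let $\eta(M)$ be the supremum of those $\eta$ for which every bounded run converges, on every $C^1$ function having defect at most $\eta$ throughout $\mathbb R^n$. Theorems 1 and 3 give

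$$\Big(\frac{\delta_1}{10\,C_nM}\Big)^{2^{n-2}}\le\eta(M)\le\Big(\frac KM\Big)^{2^{n-2}}\qquad\text{for }M\ge K.$$

Thus, up to constants, each additional variable squares the nonconvexity that the algorithm tolerates. Only the order in $M$ is determined, and we have not optimized the constants.

For $C^2$ objectives, the positive definiteness assumed in [10] can be replaced by (7) near a single accumulation point. The run still converges, with finite length, to a local minimizer. For $M\ge K$ this becomes false if $\kappa\|\nabla\varphi\|$ is replaced by $\omega(\|\nabla\varphi\|)$, where $\omega$ is any forcing function with $\omega(t)/t\to\infty$ as $t\downarrow0$.

The examples use the freedom in the choice of directions allowed by (4). The threshold for pure gradient directions is not determined here.

## REFERENCES

[1] Absil, P.-A., Mahony, R., and Andrews, B., "Convergence of the iterates of descent methods for analytic cost functions", *SIAM Journal on Optimization*, 16 (2005) 531-547.

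[2] Armijo, L., "Minimization of functions having Lipschitz continuous first partial derivatives", *Pacific Journal of Mathematics*, 16 (1966) 1-3.

[3] Attouch, H., Bolte, J., and Svaiter, B.F., "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods", *Mathematical Programming*, 137 (2013) 91-129.

[4] Bolte, J., Daniilidis, A., Ley, O., and Mazet, L., "Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity", *Transactions of the American Mathematical Society*, 362 (2010) 3319-3363.

[5] Bolte, J., and Pauwels, E., "Curiosities and counterexamples in smooth convex optimization", *Mathematical Programming*, 195 (2022) 553-603.

[6] Bonettini, S., Loris, I., Porta, F., and Prato, M., "Variable metric inexact line-search-based methods for nonsmooth optimization", *SIAM Journal on Optimization*, 26 (2016) 891-921.

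[7] Burachik, R., Graña Drummond, L.M., Iusem, A.N., and Svaiter, B.F., "Full convergence of the steepest descent method with inexact line searches", *Optimization*, 32 (1995) 137-146.

[8] Daniilidis, A., David, G., Durand-Cartagena, E., and Lemenant, A., "Rectifiability of self-contracted curves in the Euclidean space and applications", *Journal of Geometric Analysis*, 25 (2015) 1211-1239.

[9] Daniilidis, A., Deville, R., and Durand-Cartagena, E., "Metric and geometric relaxations of self-contracted curves", *Journal of Optimization Theory and Applications*, 182 (2019) 81-109.

[10] Djuranović-Miličić, N.I., "A modified step-length algorithm in nonlinear programming", *Yugoslav Journal of Operations Research*, 10 (2000) 257-268.

[11] Elkin, R., "Convergence theorems for Gauss-Seidel and other minimization algorithms", Doctoral Thesis, University of Maryland, College Park, 1968.

[12] Kiwiel, K.C., and Murty, K., "Convergence of the steepest descent method for minimizing quasiconvex functions", *Journal of Optimization Theory and Applications*, 89 (1996) 221-226.

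[13] Manselli, P., and Pucci, C., "Maximum length of steepest descent curves for quasi-convex functions", *Geometriae Dedicata*, 38 (1991) 211-227.

[14] Ngai, H.V., Luc, D.T., and Théra, M., "Approximate convex functions", *Journal of Nonlinear and Convex Analysis*, 1 (2000) 155-176.

[15] Ortega, J., and Rheinboldt, W., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[16] Stepanov, E., and Teplitskaya, Y., "Self-contracted curves have finite length", *Journal of the London Mathematical Society*, 96 (2017) 455-481.
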